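# Informed Contributors in Bandit Learning: Constant Regret with One Display Slot, Θ(log log T) with Two or More

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ho (2018) introduced a bandit model of user generated content in which each arriving user may pay a cost to contribute a new arm in return for exposure. Their algorithm `Rand_UCB` has a regret bound of $O(\sqrt T\log T)$ against the arms that it keeps. We determine how small regret can be against a stronger benchmark: the $K$ best items held by all users so far, contributed or not.

As in their model, users are i.i.d., see the quality of their own and of existing content, and have costs in an interval bounded away from zero. We let the platform know the horizon and this interval, and toss public coins. For a fixed number $K$ of display slots, the minimax regret is $O(1)$ when $K=1$ and $\Theta(\log\log T)$ when $K\ge2$. The upper bounds hold for every user distribution and in every exact equilibrium. The lower bound uses a distribution that depends on $T$, and holds whenever no user contributes at an expected loss. On that distribution, regret $O(T^{1/20})$ also requires $\Omega(\log T)$ low quality contributions, and our algorithm matches this count.

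## Introduction

A question-and-answer site can show only a few answers prominently. It wants the best answers to be written, and it must recognize them when they arrive. Liu and Ho (2018) showed that these goals conflict: exploring an answer gives it exposure, and exposure attracts poor answers. Their remedy, `Rand_UCB`, keeps the contribution made at time $t$ with probability $\min\{1,M/t\}$. They give a regret bound of $O(\sqrt T\log T)$ and a bound of $O(\log T)$ on the number of low quality contributions.

That regret is measured against the content that was kept, so keeping only the first $K$ items would make it zero. In their footnote 3, Liu and Ho suggest comparing instead with everything that could have been contributed. This benchmark is much harder. Suppose quality is $1$ with probability $1/T$ and $0$ otherwise. The benchmark earns $\Omega(T)$, while `Rand_UCB` keeps a good item with probability only $O(\log T/T)$ and so has linear regret.

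In this paper, we find the optimal worst-case regret against the stronger benchmark. Our starting point is Liu and Ho's assumption that users know the quality of existing content. A user's decision to contribute can then tell the platform something about other people's content. The platform must pay for this information in displays, which cost regret.

We assume that the platform knows $T$ and the range of costs and can toss public coins. With $K$ and the cost range fixed, the worst case over i.i.d. user distributions is as follows.

| | Regret against all arrivals | Low quality contributions |
|---|---|---|
| `Rand_UCB` | $\Omega(T)$ | $O(\log T)$ |
| Our algorithm, $K=1$ | $O(1)$ | $O(\log T)$ |
| Our algorithm, $K\ge2$ | $O(\log\log T)$ | $O(\log T)$ |
| Every algorithm, $K\ge 2$ | $\Omega(\log\log T)$ | $\Omega(\log T)$ if regret is $O(T^{1/20})$ |

The second slot matters because the platform must know which item to evict when a better one arrives. This happens about $\log T$ times. If the incumbents are close in quality, votes cannot settle the question, and some user has to be paid to answer it.

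An excellent user is cheap to display but slow to arrive. Waiting for one among roughly the best $2^d$ so far costs about $d/\log T$ per eviction in the worst case. With probability about $2^{-d}$, the next eviction comes first and forces an expensive answer. The total cost, $d+2^{-d}\log T$, is of order $\log\log T$ at its minimum. We prove that this trade-off is both attainable and unavoidable.

## Related Work

Exposure as a reward for contributions was studied by Ghosh and McAfee (2011). Ghosh and Hummel (2013) added bandit learning, with contributors who move simultaneously. Hu et al. (2023) consider a fixed group of producers who create content repeatedly. The closest work is Liu and Ho (2018), whose model and performance measures we take up. We know of no earlier tight bound in their model for the stronger benchmark.

Without strategic entry, the problem is a ballooning bandit. Ghalme et al. (2021) prove that worst-case regret is then linear, and they point out that the regret of `Rand_UCB` ignores dropped arms. Zheng, Xu, and Yang (2026) obtain square-root bounds for arriving arms under conditions on the arrivals and the gaps. Even with uniform qualities and one slot, learning from votes alone costs order $\sqrt T$ (Berry et al. 1997; Bonald and Proutière 2013).

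Our enforcement scheme borrows several ideas:

- Letting a later agent challenge an earlier one comes from Moore and Repullo (1988).
- Random stakes are in the spirit of Becker, DeGroot, and Marschak (1964), and amplification by majority goes back to von Neumann (1956).
- Layers of agents anchored to very little ground truth appear in hierarchical supervision (de Alfaro et al. 2016).
- Checking one random path of a formula appears in rational proofs (Azar and Micali 2012; 2013).

Those mechanisms can use messages and payments or penalties. Here each user has one binary action and can be rewarded only with displays. Our main contribution is to find the optimal cost of communicating in this way.

## Setting

**User and content models.** User $t=1,\dots,T$ holds an item of quality $q_t\in[0,1]$ and has a cost $c_t\in[\underline c,\overline c]$, where $\underline c>0$. The pairs $(q_t,c_t)$ are i.i.d. from a distribution known to the users. We identify a user with her item, and write $A(t)$ for the set of users who contributed before round $t$.

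In round $t$, the platform displays a set $a(t)\subseteq A(t)$ with $|a(t)|\le K$. It receives an independent $\mathrm{Bernoulli}(q_i)$ vote for each $i\in a(t)$. User $t$ then decides whether to contribute. She sees the public history, her own pair $(q_t,c_t)$, and the qualities in $A(t)$. Contributing gives her utility $\mathrm{views}_t-c_t$, where $\mathrm{views}_t$ counts the later displays of her item. Staying out gives her zero.

The platform observes only the votes and who contributes. It commits to a strategy and does not know the distribution. We add two conventions to Liu and Ho's description: the platform knows $T,\underline c,\overline c$, and its coins become public when tossed.

In an *equilibrium*, after every history, a user contributes if her expected views exceed her cost and stays out if they fall short of it. Ties may be broken arbitrarily. Equilibria exist by backward induction.

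**Objective of the platform.** Let $\mathrm{top}(t)$ be the sum of the $K$ largest of $q_1,\dots,q_{t-1}$, or of all of them if there are fewer. Define

$$\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\mathrm{top}(t)-\sum_{i\in a(t)}q_i\Big).$$

Every summand is nonnegative, so $\mathsf{Reg}(T)$ also bounds Liu and Ho's regret at every time $t\le T$. A contribution is *low quality* if $K$ existing items are strictly better. Let $\mathsf{Low}(T)$ be the expected number of such contributions.

Hidden constants depend only on $K,\underline c,\overline c$, and $T$ is assumed large in terms of these.

## A Warm-Up Setting: Obedient Users

We first suppose that users follow instructions. The protocol of this section, `Lazy_TopK`, will later be enforced through incentives.

At the start of round $t$, the platform draws $\xi_t$ uniformly from $[0,1/T]$. The *score* of user $t$ is $r_t=q_t+\xi_t$. Scores are i.i.d., continuously distributed, and lie in $[0,2]$. An *instruction* $I_t$ is a Boolean formula in comparisons between scores of users in $A(t)\cup\{t\}$. An *obedient* user contributes exactly when her instruction is true. Set

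$$B=\lfloor\overline c\rfloor+1,\qquad T_1=T-\lceil\sqrt T\rceil,\qquad J=\begin{cases}0&\text{if }K=1,\\ 2K\lceil\log_2\ln T\rceil&\text{if }K\ge2.\end{cases}$$

The protocol keeps a list $S$, initially empty, with a marked member $w$ that is meant to be its worst. Write $\mathrm{Beats}(j)$ for the formula $\bigvee_{i\in S}(r_j>r_i)$. Below, $t$ is always the arriving user.

> **Algorithm 1: `Lazy_TopK`**
>
> **Subroutine Sort$(V)$.** For each pair $i<j$ in $V$, spend one round with the instruction $r_i>r_j$. Treat a contribution as a win for $i$ and its absence as a win for $j$. Rank $V$ by wins, breaking ties by index. Let $S$ be the top $K$ and mark the last of them. Spend one more round with the instruction FALSE.
>
> **Start-up.** Give the instruction TRUE until $K$ users have contributed, and Sort them.
>
> **Cycle $n=1,2,\dots$** Let $w_n$ be the marked member when the cycle begins.
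>
> 1. **Search.** Give the instruction $r_t>r_w$ until some user $x$ contributes. Replace $w$ by $x$ in $S$, and mark $x$.
> 2. **Ask.** In each round, draw $k$ uniformly from $S$ and give the instruction
> $$\mathrm{Beats}(t)\ \vee\ \Big((r_t>r_{w_{n-J}})\wedge\bigwedge_{i\in S\setminus\{k\}}(r_i>r_k)\Big).$$
> Omit the comparison with $w_{n-J}$ if $n\le J$. When some user $u$ contributes, mark the $k$ of her round and go to step 3.
> 3. **Check.** For one round, give the instruction $\mathrm{Beats}(u)\vee\mathrm{Beats}(t)$. If user $t$ contributes, run Sort$(S\cup\{u,t\})$.
>
> If $K=1$, omit step 2 and every mention of $u$.

The Ask step waits for a fairly good user to identify the worst member. It also lets an excellent user in, so a contribution there is ambiguous. The Check step usually resolves this ambiguity without any further contribution.

**Displays.** A round is *silent* if its user stays out. At the end of each silent round, the current pair $(S,w)$ becomes *approved*. The platform displays the most recently approved list, and nothing before the first approval.

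There is one exception, the *bonus*. A contributor $j<T_1$ is displayed in rounds $j+2,\dots,j+B+1$ for as long as she remains the latest contributor. If she is not on the approved list, she takes the place of its marked member, if there is one.

After round $T_1$, instructions and approvals stop, and further contributions are ignored.

A *collision* is a contribution at a time $s\le T_1$ that comes at most $B$ rounds after the previous contribution.

**Lemma 1.** *If users $1,\dots,T_1$ are obedient, then for every distribution `Lazy_TopK` has regret $O(1+J)$. Up to time $T_1$, it has in expectation $O(1+J)$ collisions and $O(\log T)$ contributions.*

The proofs of Lemmas 1, 4 and 6 are given in full in the supplementary materials below.

## A Strategic Approach

We first show that, for $K\ge2$, no strategy improves on the rate in Lemma 1. We then make strategic users obey.

### The price of eviction

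Users *break even* if each contributor's expected views, given what she observes and her decision to contribute, are at least her cost. This holds in every equilibrium. It also allows users who will do anything the platform asks, provided they lose nothing.

**Theorem 2.** *Let $K\ge2$. For every large $T$ there is a distribution, with all costs equal to $\underline c$, on which every platform strategy and all user strategies that break even satisfy*

$$\mathsf{Reg}(T)=\Omega(\log\log T)\qquad\text{and}\qquad \mathsf{Low}(T)+\frac{2\,\mathsf{Reg}(T)}{T^{1/20}}=\Omega(\log T).$$

*This holds even if the platform knows the distribution and has private coins.*

Let $\mu_t$ be the $K$-th highest quality in $A(t)$, or $0$ if $|A(t)|<K$. The *deficit* of user $t$ is $\Delta_t=(\mu_t-q_t)^+$. A contribution is low quality exactly when its deficit is positive.

**Lemma 3.** *If users break even, then $\mathsf{Reg}(T)\ge\underline c\;\mathbb E\sum_t\Delta_t\mathbf 1\{t\text{ contributes}\}$.*

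*Proof.* In round $s$, pair the $j$-th best displayed item with the $j$-th best item of $A(s)$. The latter is at least as good as the former, and its quality is at least $\mu_s$. So the regret of the round is at least $\sum_{i\in a(s)}(\mu_s-q_i)^+$. Since $\mu_s$ is nondecreasing, this is at least $\sum_{i\in a(s)}\Delta_i$. Summing over $s$ gives $\mathsf{Reg}(T)\ge\sum_i\mathbb E[\Delta_i\,\mathrm{views}_i]$. User $i$ observes $\Delta_i$, so the break-even condition finishes the proof. □

**The hard distribution.** Put

$$L=\lfloor\tfrac14\log_2T\rfloor,\qquad g=\frac1{4L},\qquad \delta=T^{-3/5},\qquad W=\lceil T^{13/20}\rceil .$$

A user has *level* $\ell\in\{1,\dots,L\}$ with probability $2^{-\ell}T^{-2/3}$, and level $0$ otherwise. She also has an independent *tilt* $\sigma$, uniform on $\{-1,0,1\}$. Her quality is $0$ at level $0$, and $\frac12+g\ell+\delta\sigma$ at level $\ell\ge1$. Tilts are too small to detect from $T$ votes, but large enough to matter over $W$ rounds.

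Extend the sequence of users beyond $T$, and fix an integer $1\le d\le L/2$. For each $k$ with $d\le k<L$, let $X$ be the $K$-th user of level at least $k$. Let $Y$ be the first user after $X$ of level greater than $k-d$. Define two events:

- $P_k$: the first $K$ users of level at least $k$ all have level exactly $k$; the first $K-1$ of them have tilt $0$ and $X$ has nonzero tilt; $Y-X\ge W$; and $Y+W\le T$.
- $Q_k$: user $Y$ has level $k+1$, and the next $W$ users have level $0$.

Let $\mathcal I_k$ be the set of rounds $(X,Y+W]$ on $P_k\cap Q_k$, the set $(X,Y]$ on $P_k\setminus Q_k$, and the empty set otherwise.

These sets are disjoint for different $k$. Indeed, on $P_k$ the only user up to the end of $\mathcal I_k$ who can have level above $k$ is $Y$. Since $K\ge2$, the $K$-th such user arrives after $\mathcal I_k$ has ended.

Let $\alpha_k$ be the probability that the regret incurred during $\mathcal I_k$ is at least $T^{1/20}/2$. Let $\beta_k(\theta)$ be the probability that some user in $\mathcal I_k$ contributes with deficit at least $\theta$. The next lemma says that the platform must often pay a small price or occasionally pay a large one.

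**Lemma 4.** *For each $k$ with $d\le k<L$, at least one of the following holds:*

$$\text{(a)}\ \ \alpha_k+\beta_k(dg/2)\ge \tfrac14\,6^{-K},\qquad\qquad \text{(b)}\ \ \alpha_k+\beta_k(1/2)\ge2^{-d-4}\,6^{-K}.$$

*Proof of Theorem 2.* Disjointness gives $\sum_k\alpha_k\le2\,\mathsf{Reg}(T)/T^{1/20}$.

Take $d=\lfloor\frac12\log_2L\rfloor$, so that $d2^d\le L$. Set $\theta_k=dg/2$ if (a) holds and $\theta_k=1/2$ otherwise. In both cases,

$$\theta_k\big(\alpha_k+\beta_k(\theta_k)\big)\ge6^{-K}\frac{d}{32L}.$$

By Lemma 3 and disjointness, $\sum_k\theta_k\beta_k(\theta_k)\le\mathsf{Reg}(T)/\underline c$. Also $\sum_k\theta_k\alpha_k\le\mathsf{Reg}(T)$. There are at least $L/2$ values of $k$, so

$$(1+1/\underline c)\,\mathsf{Reg}(T)\ge6^{-K}d/64=\Omega(\log\log T).$$

For the second claim, take $d=1$. Either alternative gives $\alpha_k+\beta_k(g/2)\ge6^{-K}/32$. Sum over $k$ and use $\sum_k\beta_k(g/2)\le\mathsf{Low}(T)$. □

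### Proposed algorithm: `Audit_TopK`

To enforce an instruction, the platform must be able to find out whether it was true. We use a *test*: a procedure that occupies the coming rounds, may promise displays to users who arrive during it, and then accepts or rejects a formula.

**Definition 5.** Let $\eta=T^{-4}$. The comparison $r_i>r_j$ is *clearly true* if $r_i-r_j\ge\eta$, and *clearly false* if $r_i-r_j\le-\eta$. An OR is clearly true if some input is clearly true, and clearly false if all inputs are clearly false. Negation exchanges the two notions, and AND is defined by De Morgan's law. The constants TRUE and FALSE are clearly true and clearly false, respectively.

**Lemma 6.** *Take a formula in comparisons between existing items, with fan-in at most $T$ and depth at most three, not counting negations. It has a test with the following properties, provided that users who arrive during the test receive only the displays that it promises.*

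1. *The test and its promised displays take at most $\sqrt T/4$ rounds, and it invites $O(T^{1/4})$ users to contribute.*
2. *It gives each previously existing item at most $\underline c/4$ displays in expectation.*
3. *If the formula is clearly true or clearly false, the test errs with probability at most $T^{-2}$, from every history and in every equilibrium.*

The test is a sequence of panels. Each panel member bets on the verdict of the next panel, and the last panel bets on a coin biased by at most one vote. Majorities amplify this tiny bias.

Let $\mathrm{run}(j)$ be the maximal block of consecutive contributors ending at $j-1$. It is empty if $j=1$ or user $j-1$ stayed out. The *claim* of user $j$ is

$$C_j=I_j\ \vee\bigvee_{i\in\mathrm{run}(j)}\neg I_i .$$

It says that she was either told to contribute or is blocking the approval of someone who was not. Instructions have depth at most two, so Lemma 6 applies to the claim of any contributor.

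> **Algorithm 2: `Audit_TopK`**
>
> Run `Lazy_TopK`, with these additions.
>
> - **Tickets.** When a collision occurs, the new contributor and the previous contributor receive one ticket each. If user $T_1$ contributes without a collision, she also receives a ticket.
> - **Lottery.** At the end of round $s$, each ticket issued in that round is drawn with probability $4B/(T-s)$. At most one is drawn.
> - **Audit.** If a ticket of user $j$ is drawn in round $s$, abandon `Lazy_TopK` and test $C_j$. If the test accepts, display $j$ for $\lceil(T-s)/2\rceil$ rounds. Display nothing else, apart from what the test requires.

Since $T-s\ge\sqrt T$, the test and the prize fit in the remaining time.

### Incentive properties of `Audit_TopK`

**Theorem 7.** *In every equilibrium, at every history with $t\le T_1$ and no audit begun, user $t$ contributes if $C_t$ is clearly true and stays out if $C_t$ is clearly false.*

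*Proof.* A ticket is worth between $2B$ and $4B$ expected displays, multiplied by the probability that the test accepts.

Suppose that $C_t$ is clearly true and that user $t$ contributes. By Lemma 6, any ticket of hers is worth at least $2B(1-T^{-2})\ge B$. If she gets no ticket in her own round, then $t<T_1$ and no audit starts in that round. In that case, either someone contributes in $(t,\min\{t+B,T_1\}]$, which gives her a ticket, or she receives her full bonus of $B$ displays. Her expected views are therefore at least $B>\overline c$, and she contributes.

Now suppose that $C_t$ is clearly false, so that $I_t$ is clearly false. Consider what happens if she contributes. The claim of user $t+1$ has the clearly true input $\neg I_t$, so that user contributes by the first part. The same holds for every later user, until an audit begins or round $T_1$ ends.

No further silent round occurs in that time, so user $t$ is never approved and gets no bonus. She receives at most two tickets, and there is at most one audit. Her expected views are thus at most $8BT^{-2}+\underline c/4<\underline c$, and she stays out. □

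### Is `Audit_TopK` practical?

It is not meant for deployment. Its users must know existing qualities exactly and respond to tiny differences in expected exposure. The platform must commit to a rare but ruinous audit, and the constants are large. The algorithm shows what the model permits. Theorem 2 shows that, for $K\ge2$, even fully cooperative users cannot improve the rate as long as they break even.

## Performance Analysis of `Audit_TopK`

We now bound the three quantities studied by Liu and Ho.

**Theorem 8.** *For every user distribution and in every equilibrium of `Audit_TopK`:*

1. *$\mathsf{Reg}(T)=O(1)$ if $K=1$, and $\mathsf{Reg}(T)=O(\log\log T)$ if $K\ge2$.*
2. *$\mathbb E\big[\max_{t\le T}q_t-\max_{i\in A(T)}q_i\big]=O\big((1+J)/\sqrt T\big)$, where an empty maximum is $0$.*
3. *The expected number of contributions, and hence $\mathsf{Low}(T)$, is $O(\log T)$.*

*Proof.* **Regret.** Each $\xi_t$ has density $T$. So two given scores are within $\eta$ of each other with probability at most $2\eta T$, and some pair is that close with probability at most $1/T$. This event contributes at most $K$ to the regret.

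Outside this event, every instruction and claim is clearly true or clearly false. If all earlier users have obeyed, every $I_i$ with $i\in\mathrm{run}(t)$ is true, so $C_t$ is equivalent to $I_t$. By Theorem 7 and induction, play coincides with the obedient run of `Lazy_TopK` until an audit begins.

By Lemma 1, the obedient run has regret $O(1+J)$ and would issue $O(1+J)$ tickets in expectation. A ticket issued in round $s$ starts an audit with probability $4B/(T-s)$, and the audit costs at most $K(T-s)$. Each ticket therefore adds at most $4BK$ to the expected regret. The total is $O(1+J)$.

**Best contributed quality.** The regret in round $s$ is at least $\max_{t<s}q_t-\max_{i\in A(T)}q_i$. Some $s>T_1$ has expected regret at most $\mathsf{Reg}(T)/\sqrt T$. By symmetry, the users from $s$ onward improve on $\max_{t<s}q_t$ with probability at most $(T-s+1)/T\le2/\sqrt T$. Adding the two bounds gives the claim.

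**Number of contributions.** The obedient run has $O(\log T)$ contributions in expectation, and the event of close scores adds at most $1$. An audit occurs with probability $O((1+J)/\sqrt T)$ and invites $O(T^{1/4})$ users. All remaining users would get no views, so they stay out. □

Together, Theorems 2 and 8 give the minimax rates.

**Corollary 9.** *Fix $K,\underline c,\overline c$. The infimum over platform strategies of the worst-case $\mathsf{Reg}(T)$, over user distributions and equilibria, is $O(1)$ for $K=1$ and $\Theta(\log\log T)$ for $K\ge2$.*

## Discussions

**What the lower bound measures.** In the hard distribution, the platform has to display one of two almost identical items and cannot tell which is better. Users know the answer, but a display is the only way to pay for their reply. With one slot, the item to evict is always known, and this cost disappears.

**Future directions.** Our upper and lower bounds do not match in their dependence on $K$. The hard distribution varies with $T$, so a fixed distribution may admit a better rate. It would also be useful to know how the rates change when users see existing qualities only approximately.

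## Conclusion

With informed users, known horizon and cost range, and public coins, a platform in Liu and Ho's model can compete with every item that has ever arrived. Its optimal worst-case regret is bounded with one slot and has order $\log\log T$ with any fixed larger number of slots. In the latter case, their $O(\log T)$ bound on low quality contributions cannot be improved by any strategy with regret $O(T^{1/20})$.

## Supplementary materials

### Proof of Lemma 1

Call a user *skipped* if she arrives by time $T_1$ during a Sort, and *heard* otherwise. Skipped users come in blocks of at most $R=\binom{K+2}2+1$, and each block is preceded by a heard user.

Whether a user is heard is decided before she arrives. We may therefore give the heard users successive terms of an infinite i.i.d. sequence of scores, and draw the skipped users' scores independently. The obedient run never depends on the skipped users' scores.

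A *record* is a heard user, other than the first $K$, whose score exceeds the $K$-th best among earlier heard users.

**Step 1: correctness.** We claim that after the start-up and after every cycle, $S$ consists of the $K$ best heard users and $w$ is the worst of them.

Sort ranks its input correctly, which handles the start-up. Within a cycle, Search admits the next record and evicts the right member. No record stays out during Ask. If Check is silent, then neither $u$ nor the Check user is a record. So the second part of $u$'s instruction was true, and the mark is correct. (For $K=1$ the mark is correct automatically.) If Check is not silent, Sort restores the claim.

The total score of $S$ never decreases. Moreover, with $D=R+3$, any $D$ consecutive rounds up to $T_1$ include a silent round at whose end $S$ consists of the $K$ best heard users. This is because the start-up and every cycle end with such a round, and each contains at most $R+2$ rounds of any other kind.

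**Step 2: thresholds.** Let $H$ be the distribution function of a score, and call $1-H(r)$ the *tail* of $r$. Let $v_j$ be the tail of the $K$-th best heard score just after the $j$-th record. For $j=0$, use the first $K$ heard scores. Let $\mathcal F_j$ be generated by the heard scores up to that point.

Given $\mathcal F_j$, the tail of record $j+1$ is uniform on $[0,v_j]$. Hence the tails of the next $2K$ records are at most $v_jU_1,\dots,v_jU_{2K}$, where the $U_i$ are independent uniform variables, independent of $\mathcal F_j$. The $K$-th smallest $U_i$ has mean $K/(2K+1)$, so

$$\mathbb E[v_{j+2K}\mid\mathcal F_j]\le v_j/2.$$

Let $N$ be the number of records among the first $T$ heard scores. The $i$-th heard score, for $i>K$, is a record with probability $K/i$. Thus $\mathbb EN\le K\ln T$. Also $\{j\le N\}\in\mathcal F_j$. Iterating the displayed bound gives

$$\mathbb E\sum_{j\ge0}v_j\le4K,\qquad\text{and, for }K\ge2,\qquad \mathbb E\sum_{j=0}^N\frac{v_{j+J}}{v_j}\le\frac{1+K\ln T}{\ln T}=O(1).\tag{1}$$

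**Step 3: costly cycles.** Call cycle $n$ *costly* if $n\le J$, or it calls Sort, or its Search or Ask step receives a contribution within that step's first $B$ rounds.

Let $j(n)\le N$ be the number of records before cycle $n$. It is strictly increasing in $n$. By Step 1, the tail of $r_{w_n}$ is $v_{j(n)}$.

Take $K\ge2$ and $n>J$, and condition on the history at the start of cycle $n$. In each round of the cycle, a record arrives with probability at most $v_{j(n)}$. In each round of Ask, a contribution occurs with probability between $v_{j(n-J)}/K$ and $v_{j(n-J)}$. Therefore $u$ is a record with probability at most

$$\frac{Kv_{j(n)}}{v_{j(n-J)}}\le\frac{Kv_{j(n)}}{v_{j(n)-J}},$$

where we used $j(n-J)\le j(n)-J$. Sort is called only if $u$ or the Check user is a record. So the cycle is costly with conditional probability at most

$$(2B+1)\,v_{j(n-J)}+K\,\frac{v_{j(n)}}{v_{j(n)-J}}.$$

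For $K=1$, the corresponding bound is $(B+1)v_{j(n)}$. Summing over $n$ and using (1), the expected number of costly cycles is $J+O(1)$.

The start-up and each cycle contain at most $R+3$ contributions. Every collision and every skipped user belongs to the start-up or to a costly cycle. So there are $O(1+J)$ of each in expectation. There are at most $N+1$ cycles, which gives $O(\log T)$ expected contributions.

**Step 4: regret.** Let $\Phi(t)$ be the sum of the $K$ best scores among users $1,\dots,t$, and let $\Psi(t)$ be the same sum over heard users only. Both are $0$ for $t\le0$.

By Step 1, the list approved for round $s$ has total score at least $\Psi(\min\{s-1,T_1\}-D)$. Replacing qualities by scores costs at most $K/T$ per round. The regret is therefore at most $K$ plus the expectations of three terms:

- the *delay loss* $\sum_s\big[\Psi(s-1)-\Psi(\min\{s-1,T_1\}-D)\big]$;
- the *skipping loss* $\sum_s[\Phi(s-1)-\Psi(s-1)]$;
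- the *bonus loss*, which is the score lost through substitutions.

*Delay.* The terms with $s-1\le T_1$ telescope to at most $2KD$. There are at most $\lceil\sqrt T\rceil$ other terms. Each is at most $2K$, and all vanish unless a record arrives after time $T_1-D$.

At least $h=\lceil(t-1)/(R+1)\rceil$ users before $t$ are heard. So user $t$ is a record with probability at most $K/(h+1)=O(1/t)$. A late record thus has probability $O(1/\sqrt T)$, and the expected delay loss is $O(1)$.

*Skipping.* Let $z_s$ be the $K$-th best heard score before round $s$, and let $\phi(z)=\mathbb E(r-z)^+$ for a fresh score $r$. We have

$$\Phi(s-1)-\Psi(s-1)\le\sum_{t<s,\ t\text{ skipped}}(r_t-z_s)^+ .$$

Skipped scores are independent of the run. So the expected skipping loss is at most $\mathbb E\sum_{t\text{ skipped}}\sum_{t<s\le T}\phi(z_s)$.

The sequence $\phi(z_s)$ is nonincreasing and at most $2$. Charge each later block of skipped users to the heard user just before it. This gives

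$$\sum_{t<s\le T}\phi(z_s)\le2R+(R+1)\sum_{t<s\le T,\ s\text{ heard}}\phi(z_s).$$

For a heard user $s$, the quantity $\phi(z_s)$ is the conditional expectation of $\Psi(s)-\Psi(s-1)$. Hence the last sum has expectation at most $2K$, conditionally on the run up to time $t$. Each skipped user therefore costs $O(1)$, for a total of $O(1+J)$.

*Bonuses.* Each bonus loses at most $2B$. The start-up and the costly cycles thus lose $O(1+J)$ in expectation.

Consider a cycle $n$ that is not costly. User $x$ is on the approved list throughout her bonus. User $u$ satisfies $r_u>r_{w_{n-J}}$, and she displaces $w_{n+1}$, the member marked at the end of the cycle. Her bonus loses at most $B(r_{w_{n+1}}-r_{w_{n-J}})$. The scores $r_{w_n}$ increase within $[0,2]$, so these losses sum to at most $2B(J+1)$.

Adding the three terms gives regret $O(1+J)$. □

### Proof of Lemma 4

For large $T$ we have $4\delta\le g$, and all positive qualities lie in $[1/2,4/5]$. Also $\delta W\ge T^{1/20}$ and $WT^{-2/3}\to0$.

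**Probability of the events.** A user of level at least $k$ has level exactly $k$ with probability at least $1/2$. So the conditions on levels and tilts in $P_k$ hold with probability at least

$$2^{-K}\cdot3^{-(K-1)}\cdot\tfrac23=2\cdot6^{-K}.$$

We have $\Pr[Y-X<W]\le WT^{-2/3}$. Every positive level has probability at least $T^{-11/12}$, so $\mathbb EY\le(K+1)T^{11/12}$. By Markov's inequality, $Y+W\le T$ with probability $1-o(1)$. Hence $\Pr[P_k]\ge2\cdot6^{-K}-o(1)$, uniformly in $k$ and $d$.

**Two runs.** Give each user a tape of $T$ independent votes, read in order whenever she is displayed. Give the platform and the users random seeds. The play is then a function of the types, tapes and seeds.

Build a second run that is identical to the first except that, on $P_k$, the tilt of $X$ is reversed. Couple the two tapes of $X$ maximally. By symmetry, both runs have the correct law, and they have the same set $\mathcal I_k$. By Pinsker's inequality, the two tapes differ with probability $O(\delta\sqrt T)=o(1)$.

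Let $G$ be the event that $P_k$ holds and the tapes agree. For large $T$, we have $\Pr[G]\ge6^{-K}$.

Let $\mathcal E$ be the event that, in at least one of the two runs, either

- one of the first $K$ users of level at least $k$ stays out, or
- some user strictly between $X$ and $Y$ contributes.

Both $G$ and $\mathcal E$ are determined by $X$, $Y$, the seeds, and the types and tapes of the users before $Y$. Given all this information, $Y$ has the law of a user conditioned to have level above $k-d$, and later users are fresh. Therefore

$$\Pr[G\cap\mathcal E^c\cap Q_k]\ge2^{-d-1}\big(1-WT^{-2/3}\big)\Pr[G\cap\mathcal E^c]\ge2^{-d-2}\Pr[G\cap\mathcal E^c].\tag{2}$$

**On $G\cap\mathcal E$.** Consider a run that witnesses $\mathcal E$. The benchmark in rounds $(X,Y]$ consists of the $K$ users of level $k$.

If one of them stays out, each of these rounds has regret at least $g-2\delta\ge\delta$. The total is at least $T^{1/20}$. Otherwise all $K$ contribute, and a user of level at most $k-d$ contributes during $(X,Y)$. Her deficit is at least $dg-2\delta\ge dg/2$. A union bound over the two runs gives

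$$\Pr[G\cap\mathcal E]\le2\big(\alpha_k+\beta_k(dg/2)\big).\tag{3}$$

**On $G\cap\mathcal E^c\cap Q_k$.** There are three cases.

1. User $Y$ stays out in some run. In that run, each round of $(Y,Y+W]$ has regret at least $g-2\delta\ge\delta$.
2. Some user in $(Y,Y+W]$ contributes in some run. Her deficit is at least $1/2$.
3. Neither of these happens.

In the third case, every user up to $Y+W$ acts identically in the two runs. Before $X$ this is because nothing differs, and from $X$ onward it follows from the conditions above. The tapes agree, so the platform makes the same displays in both runs.

Put $\bar q=\frac12+gk$ and $b=q_Y+(K-1)\bar q$. In each round of $(Y,Y+W]$, the benchmark is $b+\delta$ in the run where $X$ has tilt $+1$, since $K\ge2$. It is $b$ in the run where $X$ has tilt $-1$. A display without $X$ has value at most $b$ in the former run. A display with $X$ has value at most $b-\delta$ in the latter.

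The two regrets thus sum to at least $\delta$ in each of these $W$ rounds. So one run has regret at least $T^{1/20}/2$ during $\mathcal I_k$. Combining the three cases,

$$\Pr[G\cap\mathcal E^c\cap Q_k]\le2\big(\alpha_k+\beta_k(1/2)\big).\tag{4}$$

One of $G\cap\mathcal E$ and $G\cap\mathcal E^c$ has probability at least $6^{-K}/2$. In the first case, (3) gives (a). In the second, (2) and (4) give (b). □

### Proof of Lemma 6

Write the output of a test as $O\in\{-1,1\}$, with $1$ meaning accept. Fix the scores of the items in the formula. A test has *bias $\beta\ge0$ toward $\tau\in\{-1,1\}$* if $\mathbb E[\tau O]\ge\beta$ from every starting history and in every equilibrium. All promised displays are delivered after the outermost test has finished.

**Step 1: one panel.** Let $m$ be the smallest odd integer with $m\ge T^{1/4}$. Given a test $\Theta$, define a new test $\mathrm{Panel}(\Theta)$ as follows.

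For each of the next $m$ users, toss a uniform side $y\in\{-1,1\}$ and a uniform stake $b\in[0,\overline c]$ just before she decides. Her *report* is $y$ if she contributes and $-y$ otherwise. The output of the new test is the majority of the $m$ reports.

After these users have acted, run $\Theta$ to settle their bets. A contributor whose side equals the output of $\Theta$ is promised $2b$ displays, randomly rounded to an adjacent integer with the same mean.

Suppose that $\Theta$ has bias $\beta\le1$ toward $\tau$, and consider a panel member with cost $c$.

- If $y=\tau$, contributing gives her at least $b(1+\beta)$ expected views. So she contributes whenever $b>c/(1+\beta)$.
- If $y=-\tau$, contributing gives her at most $b$ expected views. So she stays out whenever $b<c$.

Her side and stake are independent of her type and of the past. Conditionally on her type and the past, her report $Z$ therefore satisfies

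$$\mathbb E[\tau Z]=\Pr[\text{contributes}\mid y=\tau]-\Pr[\text{contributes}\mid y=-\tau]\ge\frac{c-c/(1+\beta)}{\overline c}\ge\kappa\beta,$$

where $\kappa=\underline c/(2\overline c)$. The number of reports equal to $\tau$ thus stochastically dominates $\mathrm{Bin}(m,(1+\kappa\beta)/2)$. So $\mathrm{Panel}(\Theta)$ has bias $f(\kappa\beta)$ toward $\tau$, where

$$f(\varepsilon)=2\Pr\big[\mathrm{Bin}(m,(1+\varepsilon)/2)>m/2\big]-1 .$$

**Step 2: amplification.** Write $m=2h+1$. Then $f(0)=0$ and

$$f'(\varepsilon)=m\binom{2h}h4^{-h}(1-\varepsilon^2)^h .$$

We have $\binom{2h}h4^{-h}\ge1/(2\sqrt m)$. For $\varepsilon\le1/\sqrt m$, we also have $(1-\varepsilon^2)^h\ge1-h\varepsilon^2\ge1/2$. Since $f$ is increasing, it follows that

$$f(\varepsilon)\ge\tfrac14\min\{\sqrt m\,\varepsilon,1\}.$$

For large $T$, one panel therefore turns bias $\beta$ into bias at least $\min\{T^{1/10}\beta,1/4\}$. Fifty nested panels turn bias $T^{-5}$ into bias $1/4$. By Hoeffding's inequality, one more panel outputs $-\tau$ with probability at most $e^{-m\kappa^2/32}\le T^{-2}$. We call the addition of these 51 panels *amplification*.

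**Step 3: comparisons.** Let $\gamma=\min\{1,\underline c\}/2$. To test $r_i>r_j$, output a fair sign with probability $1-\gamma$. Otherwise choose $i$ or $j$ uniformly, display that item once, and read its vote $v$. Then output a random sign with mean $(v+\xi_i)/2$ if $i$ was chosen, and mean $-(v+\xi_j)/2$ if $j$ was chosen.

This gives $\mathbb EO=\gamma(r_i-r_j)/4$. If the comparison is clearly true or clearly false, the bias toward the truth is at least $\gamma\eta/4\ge T^{-5}$. Amplification reduces the error probability to $T^{-2}$.

**Step 4: gates.** Constants need no test, negation reverses the output, and AND reduces to OR. Consider an OR of $n\le T$ inputs. Suppose each input has a test that errs with probability at most $T^{-2}$ whenever that input is clearly true or clearly false.

Choose one input uniformly and run its test. Accept if that test accepts. Otherwise accept with probability $\frac12-\frac1{8n}$.

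If the OR is clearly true, the acceptance probability is at least

$$\frac12-\frac1{8n}+\frac12\cdot\frac{1-T^{-2}}{n}\ge\frac12+\frac1{8n}.$$

If it is clearly false, the acceptance probability is at most

$$\frac12-\frac1{8n}+T^{-2}\le\frac12-\frac1{16n}.$$

The bias toward the truth is thus at least $1/(8n)\ge T^{-5}$, and amplification again reduces the error probability to $T^{-2}$. Induction on the depth proves property 3.

**Step 5: resources.** An execution follows a single path from the root of the formula to a leaf. It uses at most four amplifications, and hence at most $204m$ panel members. Including the promised displays, it takes at most

$$1+204m\big(1+\lceil2\overline c\rceil\big)\le\sqrt T/4$$

rounds. This proves property 1. A previously existing item is displayed only in Step 3, at most once, and with probability at most $\gamma/2\le\underline c/4$. This proves property 2. □
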